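# How Often Can an Ineffective Scenario Return? Smoothed Bounds for Distributionally Robust Optimization with Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how effective scenarios depend on the radius of the ambiguity set in convex Distributionally Robust Optimization (DRO) with finitely many scenarios and a Wasserstein distance whose transportation cost is a metric. Because the optimal decision moves with the radius, a scenario that has become ineffective can *return* to being effective, even infinitely often. We show that a random perturbation of the costs controls this behavior. Suppose the costs are $L$-Lipschitz in $d$ decision variables. We add to them a common Gaussian linear term of scale $\tau$ and independent scenario constants with densities at most $1/\sigma$, and we assume the perturbed costs of any two scenarios differ by at most $H$. Then the expected number of returns of a given scenario, over all radii, is
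$$O\Big(d^{1/4}\sqrt{HL\ell/(\sigma\tau)}+\ell\sqrt{H/\sigma}\Big),$$
where $\ell$ is logarithmic in the ratio of the largest to the smallest positive transportation cost. For small perturbations and $d$ at least a constant multiple of $\ell$, this order is optimal. Under the same perturbation, one known sufficient condition for ineffectiveness is almost surely also necessary at all but finitely many radii. The bound fails if either part of the perturbation is omitted or if the transportation cost is a squared metric.

**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, parametric optimization, smoothed analysis

## 1 Introduction

Distributionally Robust Optimization (DRO) selects a decision against the least favorable distribution in an ambiguity set. A scenario is called *effective* if forcing its probability to zero changes the optimal value, and *ineffective* otherwise. Rahimian, Bayraksan, and Homem-de-Mello introduced this notion and analyzed it for the total variation distance [14]. They later used it to choose the radius in newsvendor models [15] and extended it to multistage problems [16].

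Zhou and Bayraksan [19] studied DRO with the Wasserstein distance (DRO-W). They gave sufficient conditions that classify most scenarios at a given radius and leave the rest undetermined. In their experiments, the number of effective scenarios falls steadily as the radius grows [19, Section 6.2]. This suggests that the scenarios drop out one at a time, so that each could be ranked by the radius at which it leaves. Such a ranking presumes that a scenario does not come back. We therefore ask: *how often can an ineffective scenario become effective again as the radius grows?*

The extreme answers are elementary. If the decision is fixed, there are no returns. If it is reoptimized, there can be infinitely many, even with three scenarios. We study the question in the smoothed model of Spielman and Teng [18], in which an arbitrary instance is slightly perturbed at random. We perturb only a common linear cost and one additive constant per scenario.

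Our main result, Theorem 1, bounds the expected number of returns for convex Lipschitz costs on a compact convex set and any metric transportation cost. The bound does not involve the number of scenarios or their nominal probabilities. The transportation costs enter only through the logarithm of their range. The theorem also bounds the number of radii at which the simplest condition of [19] can miss an ineffective scenario. At every other radius of the perturbed problem, all undetermined scenarios are effective. Theorem 2 shows that, for small perturbations and sufficiently many decision variables, the bound has the right order simultaneously in the two noise levels, the dimension, and the range of the transportation costs.

The closest work concerns solution paths of other problems. Regularization paths can have exponentially many pieces [8, 12]. Polynomial smoothed bounds are known for the Lasso path when the data matrix is perturbed [11, 20], and for shadow paths of linear programs [4, 18]. The analyses in [3, 9] are nearest to our model, since they randomize objectives and right-hand sides. These results count pieces of a piecewise linear path, and their bounds depend on the size of the formulation. They do not cover general convex costs, and they do not address whether removing a scenario changes the optimal value. To our knowledge, no bound on the number of changes in effectiveness was previously available. Our proof does not count pieces. It uses the triangle inequality to express effectiveness through a difference of two convex functions, and then bounds the sign changes of that difference by a divergence estimate.

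Section 2 fixes the setting. Section 3 gives an exact test for effectiveness and treats the unperturbed problem. Section 4 states and proves the main results. Section 5 shows what fails when assumptions are dropped, and Section 6 concludes.

## 2 Setting and Background

### 2.1 Problem Class

Let $\Omega$ be a set of $n\ge2$ scenarios, denoted by indices $i,j,k$, with nominal distribution $\mathbf q$. Let $W(\mathbf p,\mathbf q)$ be the least cost of transporting $\mathbf q$ to $\mathbf p$ with unit costs $c_{ik}$.

**Assumption A1.** *The set $\mathcal X\subset\mathbb R^d$ is nonempty, convex, and compact. Each $h_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm. All $q_i$ are positive, and $c$ is a metric on $\Omega$.*

Given $g\in\mathbb R^d$, $\varepsilon\in\mathbb R^n$, and a radius $\rho>0$, DRO-W is
$$v(\rho):=\min_{x\in\mathcal X}\ \max_{\mathbf p:\,W(\mathbf p,\mathbf q)\le\rho}\ g^\top x+\sum_{i\in\Omega}p_i\big(h_i(x)+\varepsilon_i\big).\tag{1}$$
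The unperturbed problem has $g=0$ and $\varepsilon=0$. Throughout, $H>0$ is a constant with
$$|h_i(x)+\varepsilon_i-h_k(x)-\varepsilon_k|\le H\qquad\forall i,k\in\Omega,\ x\in\mathcal X.\tag{2}$$
We write
$$\bar c:=\max_{i,k}c_{ik},\qquad \underline c_j:=\min_{k\ne j}c_{jk},\qquad \ell_j:=\ln(1+2\bar c/\underline c_j)>1 .$$

### 2.2 Background on DRO-W

Linear programming duality for the inner problem gives
$$v(\rho)=\min_{x\in\mathcal X,\,\lambda\ge0}\ g^\top x+\rho\lambda+\Phi(x,\lambda),\qquad \Phi(x,\lambda):=\sum_{i\in\Omega}q_i\max_{k\in\Omega}\{h_k(x)+\varepsilon_k-\lambda c_{ik}\}.\tag{3}$$
We call a minimizer of (3) an *optimal pair*. A scenario attaining the $i$th maximum is a *destination* of $i$. As in [19], $\Omega_N(x,\lambda)$ is the set of scenarios that are not a destination of any scenario.

### 2.3 Background on Effective Scenarios

The *assessment problem* of $\mathcal F\subseteq\Omega$ is (1) with the additional constraints $p_i=0$ for $i\in\mathcal F$. Its value is $-\infty$ if no feasible distribution remains. The set $\mathcal F$ is *ineffective* if this value equals $v(\rho)$, and *effective* otherwise [14]. For any optimal pair, every subset of $\Omega_N(x^*,\lambda^*)$ is ineffective [19, Theorem 2].

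Let $\Phi_j$ be defined like $\Phi$, with every maximum restricted to $k\ne j$. By duality, the assessment problem of scenario $j$ has value
$$v_j(\rho)=\inf_{x\in\mathcal X,\,\lambda\ge0}\ g^\top x+\rho\lambda+\Phi_j(x,\lambda).\tag{4}$$

We study the following two quantities.

**Definition 1 (Returns and critical radii).** *The* number of returns $N_j$ *is the supremum of the integers $k\ge0$ for which there are radii $\rho_1<\dots<\rho_{2k}$ with $j$ ineffective at $\rho_1,\rho_3,\dots$ and effective at $\rho_2,\rho_4,\dots$. A radius is* critical *for $j$ if $j$ is ineffective there, but $j\notin\Omega_N(x^*,\lambda^*)$ for some optimal pair. The set of critical radii is denoted by $\mathcal R_j$.*

## 3 Effective Scenarios under a Varying Radius

Fix a scenario $j$, write $y=(x,\lambda)$, and define
$$A(y):=\max_{k\ne j}\{h_k(x)+\varepsilon_k-\lambda c_{jk}\},\qquad B(y):=h_j(x),\qquad m:=A-B.$$
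Both $A$ and $B$ are convex on $\mathbb R^{d+1}$. We call $m$ the *margin* of $j$. The next lemma is a version of [19, Lemma 2].

**Lemma 1.** *Consider DRO-W with Assumption A1, and let $\lambda\ge0$. Then $\Phi(y)\ge\Phi_j(y)$, with equality if and only if $m(y)\ge\varepsilon_j$. Moreover, $j\in\Omega_N(y)$ if and only if $m(y)>\varepsilon_j$.*

*Proof.* Since $c_{ik}\le c_{ij}+c_{jk}$, every $i\in\Omega$ satisfies
$$\max_{k\ne j}\{h_k(x)+\varepsilon_k-\lambda c_{ik}\}-\big(h_j(x)+\varepsilon_j-\lambda c_{ij}\big)\ \ge\ m(y)-\varepsilon_j,$$
with equality for $i=j$. Both claims follow because $q_j>0$. □

Set $\Lambda:=2H/\underline c_j$ and $Y:=\mathcal X\times[0,\Lambda]$. For every real $\rho$, let
$$\mathcal S(\rho):=\arg\min_{y\in Y}\ \{g^\top x+\rho\lambda+\Phi_j(y)\}.$$
Neither $\mathcal S(\rho)$ nor $m$ depends on $\varepsilon_j$. If $y$ and $y'$ are such minimizers for $(g,\rho)$ and $(g',\rho')$, adding the two optimality inequalities gives
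$$(g'-g)^\top(x'-x)+(\rho'-\rho)(\lambda'-\lambda)\le0.\tag{5}$$

**Lemma 2.** *Consider DRO-W with Assumption A1, and let $\rho>0$. Scenario $j$ is ineffective if and only if $m(y)\ge\varepsilon_j$ for some $y\in\mathcal S(\rho)$. Moreover, $\rho\in\mathcal R_j$ if and only if $m(y)=\varepsilon_j$ for some $y\in\mathcal S(\rho)$.*

*Proof.* By (2), $m(y)-\varepsilon_j\le H-\lambda\underline c_j$. Hence $m(y)\ge\varepsilon_j$ forces $\lambda\le\Lambda/2$.

Suppose $y\in\mathcal S(\rho)$ and $m(y)\ge\varepsilon_j$. The constraint $\lambda\le\Lambda$ is inactive, so $y$ solves (4) by convexity. By Lemma 1,
$$v(\rho)\le g^\top x+\rho\lambda+\Phi(y)=v_j(\rho)\le v(\rho).$$
Thus $j$ is ineffective and $y$ is an optimal pair.

Conversely, suppose $j$ is ineffective and $y$ is any optimal pair. Then
$$v_j(\rho)\le g^\top x+\rho\lambda+\Phi_j(y)\le v(\rho)=v_j(\rho).$$
So $y$ solves (4) and $\Phi_j(y)=\Phi(y)$. This gives $m(y)\ge\varepsilon_j$ and $y\in\mathcal S(\rho)$.

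When $j$ is ineffective, the optimal pairs are therefore exactly the points of $\mathcal S(\rho)$ with $m\ge\varepsilon_j$. The second claim now follows from Lemma 1. □

**Proposition 1.** *Consider unperturbed DRO-W with Assumption A1.*

*(i) If $\mathcal X$ is a singleton, then $N_j=0$ for every $j$.*

*(ii) For every closed set $Z\subseteq[1/4,1/2]$, there is an instance with $n=3$ and $d=1$ in which $Z$ is exactly the set of radii in $[1/4,1/2]$ at which scenario 3 is ineffective. In particular, $N_3=\infty$ is possible.*

*Proof.* (i) By (5), the coordinate $\lambda$ on $\mathcal S(\rho)$ cannot increase as $\rho$ grows. The margin is nonincreasing in $\lambda$, so Lemma 2 applies.

(ii) Choose a $C^2$ function $\varphi:[0,1]\to[0,1/2]$ with zero set $Z$ and $|\varphi''|\le1$. Let $\mathcal X=[0,1]$, $\mathbf q=(1/4,1/2,1/4)$, and $c_{ik}=1$ for $i\ne k$. Take the following costs, extended affinely outside $\mathcal X$:
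$$h_2(x)=x^2/2+x/4,\qquad h_1(x)=h_2(x)+2-x,\qquad h_3(x)=h_2(x)+\varphi(x).$$
They are convex, and $h_2\le h_3\le h_1$ on $\mathcal X$. For $\rho\in[1/4,1/2]$, a worst-case distribution is $(1/4+\rho,\,1/2-\rho,\,1/4)$. In the assessment problem of scenario 3, it is $(1/4+\rho,\,3/4-\rho,\,0)$.

The assessment objective is thus $x^2/2-\rho x+1/2+2\rho$, with unique minimizer $x=\rho$. The original objective exceeds it by $\varphi(x)/4$. The optimal values agree if and only if $\varphi(\rho)=0$. □

## 4 Returns in Perturbed DRO-W

### 4.1 Main Results

We perturb the scenario constants as in the bounded-density model of Beier and Vöcking [6].

**Assumption A2.** *The variables $g$ and $\varepsilon_i$, $i\in\Omega$, are independent. The vector $g$ has law $\mathcal N(0,\tau^2I_d)$ with $\tau>0$, and each $\varepsilon_i$ has a density bounded by $1/\sigma$. Inequality (2) holds almost surely with a deterministic $H$.*

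For example, the $\varepsilon_i$ may be uniform on $[0,\sigma]$. The perturbation is drawn once and used at all radii. The events $\{N_j\ge k\}$ and $\{|\mathcal R_j|\ge k\}$ are projections of Borel sets, so they are measurable for the completed law.

Let $\mathcal G$ be the closed convex hull of all subgradients of all the $h_i$. Its Gaussian width is
$$w:=\mathbb E\sup_{a\in\mathcal G}a^\top\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
We always have $w\le L\sqrt d$. For affine costs we also have $w\le L\sqrt{2\ln n}$.

**Theorem 1 (Upper bound).** *Consider DRO-W with Assumptions A1 and A2, and let $j\in\Omega$. Then*
$$\mathbb E|\mathcal R_j|\ \le\ \sqrt{\frac{8H\ell_j}{\sigma}\Big(\frac w\tau+6\ell_j\Big)}.\tag{6}$$
*Almost surely, the effectiveness of $j$ is constant on every interval of radii disjoint from $\mathcal R_j$. In particular, $N_j\le|\mathcal R_j|$ almost surely.*

**Theorem 2 (Lower bound).** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $r\ge1$ and $d\ge2r+2$ be integers, $0<\sigma\le1/10$, and $0<\tau\le\kappa r^{-3/2}$. Then some instance with $r+2$ equally likely scenarios, a polytope $\mathcal X\subset\mathbb R^d$, piecewise linear costs, and $\varepsilon_i$ uniform on $[0,\sigma]$ satisfies A1 and A2 with $L=2$ and $H=4$, and has a scenario $j$ with $\ell_j\le3r$ and*
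$$\mathbb P\Big(N_j\ge\kappa\,d^{1/4}\sqrt{\frac r{\sigma\tau}}\Big)\ge\frac14 .$$

For the parameters of Theorem 2, the right-hand side of (6) is $O\big(d^{1/4}\sqrt{r/(\sigma\tau)}\big)$. The two results therefore agree up to an absolute constant. Rescaling the costs and the decisions gives the corresponding statement for any $H$ and $L$.

Section 4.2 arranges the sets $\mathcal S(\rho)$ along one continuous path. Section 4.3 bounds the variation of the margin on that path, and Section 4.4 proves the theorems. In Sections 4.2 and 4.3, we assume A1 and A2, condition on $(\varepsilon_k)_{k\ne j}$, and write $\ell=\ell_j$.

### 4.2 Results on the Solution Path

The set $\mathcal S(\rho)$ can contain several points at exceptional radii, even after perturbation. We cannot discard these radii, because a scenario may be ineffective at an isolated radius. The next lemma controls them. It is in the spirit of the theorem of Ewald, Larman, and Rogers on segments in the boundary of a convex body [7].

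**Lemma 3.** *For almost every $g$, the following holds for all $\rho\in\mathbb R$: distinct points of $\mathcal S(\rho)$ have distinct coordinates $\lambda$.*

*Proof.* Fix a coordinate $k\le d$ and rationals $\alpha<\beta$. Let $E$ be the set of $g$ for which there are $\rho$ and $(x,\lambda),(\tilde x,\lambda)\in\mathcal S(\rho)$ with $x_k\le\alpha$ and $\tilde x_k\ge\beta$. It suffices to show that $E$ is null. It is measurable, being a projection of a closed set.

To each $g\in E$, assign one such $(\rho,\lambda)$ and the number $s=\rho-\lambda$. Let $g,g'\in E$ differ only in coordinate $k$, with $g_k\le g_k'$. Apply (5) to minimizers with $x_k\le\alpha$ and $x'_k\ge\beta$. This gives
$$(\beta-\alpha)(g_k'-g_k)\le-(\rho'-\rho)(\lambda'-\lambda)\le\tfrac14(s'-s)^2 .$$
Now fix a line parallel to the $k$th axis, and split a unit interval of values of $s$ into $J$ equal parts. The points of $E$ on the line that correspond to one part form a set of diameter at most $J^{-2}/(4(\beta-\alpha))$. Summing over the parts and letting $J\to\infty$ shows that $E$ meets the line in a null set. Fubini's theorem completes the proof. □

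We next use a variant of Minty's parametrization of a monotone graph [13]; see also [2]. Define
$$\lambda_0:=\frac H{\bar c},\qquad \eta(\lambda):=\frac{H}{\ell(\lambda+\lambda_0)},\qquad F(y):=\Phi_j(y)-\frac H\ell\ln(\lambda+\lambda_0),$$
and consider, for $t\in\mathbb R$,
$$V(g,t):=\min_{y\in Y}\ \{F(y)+g^\top x+t\lambda\}.\tag{7}$$
Set $t_0:=\eta(\Lambda)$ and $t_1:=\bar c+\eta(0)$. Since $1+\Lambda/\lambda_0=e^\ell$, we have
$$\ln(t_1/t_0)=\ell+\ln(1+\ell)\le2\ell.\tag{8}$$

**Lemma 4.** *Let $g$ satisfy the conclusion of Lemma 3. Then:*

*(i) Problem (7) has a unique solution $y(t)=(x(t),\lambda(t))$, which is continuous in $t$.*

*(ii) The function $\rho(t):=t-\eta(\lambda(t))$ is nondecreasing, and $\mathcal S(\rho)=\{y(t):\rho(t)=\rho\}$. If $0<\rho(t)\le\bar c$, then $t\in[t_0,t_1]$.*

*(iii) For $t\ge t_0$, the last coordinate of every subgradient of $A$ at $y(t)$ lies in $[-4\ell t,0]$.*

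*(iv) $t_0\lambda(t_0)+\int_{t_0}^{t_1}\lambda(t)\,dt\le4H$.*

*Proof.* The logarithmic term in $F$ is smooth and convex, with derivative $-\eta$. Comparing directional derivatives shows that
$$y\text{ solves (7)}\iff y\in\mathcal S\big(t-\eta(\lambda)\big).\tag{9}$$

(i) Strict convexity of the logarithmic term makes $\lambda$ unique. Then (9) and Lemma 3 make $x$ unique. Continuity follows from uniqueness and the compactness of $Y$.

(ii) If $\rho(t)<\rho(t')$, then $\lambda(t)\ge\lambda(t')$ by (5). Since $\eta$ is decreasing, it follows that $t<t'$. The other claims follow from (9) and $\eta(\Lambda)\le\eta(\lambda)\le\eta(0)$.

(iii) The function $\Phi_j$ is nonincreasing in $\lambda$. So $\rho(t)<0$ would force $\lambda(t)=\Lambda$ and $t<t_0$. Hence $\eta(\lambda(t))\le t$.

Let $k$ attain the maximum in $A(y(t))$. Comparing $k$ with a nearest neighbor of $j$ gives $\lambda(t)c_{jk}\le H+\Lambda\underline c_j=3H$. Also $\lambda_0c_{jk}\le H$. Therefore
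$$c_{jk}\le\frac{4H}{\lambda(t)+\lambda_0}=4\ell\,\eta(\lambda(t))\le4\ell t.$$
The last coordinate of a subgradient is a convex combination of such numbers $-c_{jk}$.

(iv) The concave function $V(g,\cdot)$ has derivative $\lambda(t)$. Using $(x(t_0),0)$ as a feasible point at $t_1$, we obtain
$$t_0\lambda(t_0)+V(g,t_1)-V(g,t_0)\le F(x(t_0),0)-F(y(t_0)).$$
The logarithmic terms contribute at most $H$ to the right-hand side. In the $i$th maximum of $\Phi_j(y(t_0))$, choose $k=i$ if $i\ne j$, and a nearest neighbor of $j$ otherwise. This shows that the $\Phi_j$ terms contribute at most $H+\Lambda\underline c_j=3H$. □

### 4.3 Results on the Margin

Let $\Psi$ be the distribution function of $\varepsilon_j$, and let $\psi(g,t):=\Psi(m(y(t)))$. We write $\operatorname{var}$ for the total variation of a function of $t$ on $[t_0,t_1]$.

**Proposition 2.** *Under A1 and A2, $\mathbb E_g\operatorname{var}\psi(g,\cdot)$ is at most the right-hand side of (6).*

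The idea is that $\mathbb E_{\varepsilon_j}\max\{A,B+\varepsilon_j\}$ is convex and has curvature wherever $\Psi(m)$ changes. Its gradient is bounded, which limits the total curvature that the solution path can encounter. The Gaussian integration by parts in Step 3 is familiar from the analysis of perturbed online algorithms [1].

*Proof.* **Step 1: smoothing.** A subscript $\delta$ on $V,A,B$, or $\Psi$ denotes convolution with a smooth probability density supported in the ball of radius $\delta$.

We use the following fact. If $f$ is finite and convex and $z_\delta\to z$ as $\delta\downarrow0$, then every limit point of $\nabla f_\delta(z_\delta)$ belongs to $\partial f(z)$. Indeed, this gradient is an average of subgradients at points near $z$, and $\partial f$ is upper semicontinuous [17, Corollary 24.5.1].

The function $V$ is concave and Lipschitz on $\mathbb R^{d+1}$, and its supergradients are the solutions of (7). Define
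$$y_\delta=(x_\delta,\lambda_\delta):=\nabla V_\delta\in Y,\qquad M:=-\nabla^2V_\delta\succeq0.$$
For almost every $g$, we have $y_\delta(g,t)\to y(t)$ at every $t$. With $m_\delta:=A_\delta-B_\delta$, the functions $\psi_\delta:=\Psi_\delta(m_\delta(y_\delta))$ then converge to $\psi$ at every $t$. Note that $0\le\Psi_\delta\le1$ and $0\le\Psi_\delta'\le1/\sigma$.

**Step 2: a pointwise inequality.** Consider the vector field
$$U:=\Psi_\delta(m_\delta)\nabla A_\delta+\big(1-\Psi_\delta(m_\delta)\big)\nabla B_\delta .$$
It takes values in $\mathcal G\times[-\bar c,0]$. Because $A_\delta$ and $B_\delta$ are convex, its Jacobian satisfies
$$\begin{aligned}DU&=\Psi_\delta(m_\delta)\nabla^2A_\delta+\big(1-\Psi_\delta(m_\delta)\big)\nabla^2B_\delta+\Psi_\delta'(m_\delta)\nabla m_\delta\nabla m_\delta^\top\\&\succeq\Psi_\delta'(m_\delta)\nabla m_\delta\nabla m_\delta^\top .\end{aligned}$$
Let $G=(G^x,G^\lambda):=U\circ y_\delta$. Its divergence in the variables $(g,t)$ satisfies
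$$-\operatorname{div}G=\operatorname{tr}(DU\,M)\ \ge\ \Psi_\delta'(m_\delta)\,\nabla m_\delta^\top M\nabla m_\delta\ \ge0,$$
where functions of $y$ are evaluated at $y_\delta$.

Let $e$ be the last unit vector of $\mathbb R^{d+1}$. Then $\partial_t\psi_\delta=-\Psi_\delta'(m_\delta)\nabla m_\delta^\top Me$ and $e^\top Me=-\partial_t\lambda_\delta$. The Cauchy–Schwarz inequality for the form $M$ gives
$$(\partial_t\psi_\delta)^2\le\frac1\sigma\,(-\partial_t\lambda_\delta)(-\operatorname{div}G).$$
A second application of Cauchy–Schwarz, with weights $t$ and $1/t$, yields
$$\big(\mathbb E_g\operatorname{var}\psi_\delta\big)^2\le\frac1\sigma\Big(\mathbb E_g\int_{t_0}^{t_1}-t\,\partial_t\lambda_\delta\,dt\Big)\Big(\mathbb E_g\int_{t_0}^{t_1}\frac{-\operatorname{div}G}{t}\,dt\Big).\tag{10}$$

**Step 3: integration by parts.** For fixed $\delta$, the functions $y_\delta$ and $G$ and their first derivatives are bounded. The first integral in (10) is at most $t_0\lambda_\delta(g,t_0)+\int_{t_0}^{t_1}\lambda_\delta\,dt$. By bounded convergence and Lemma 4(iv), its expectation has upper limit at most $4H$.

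For the second integral, split $\operatorname{div}G=\operatorname{div}_gG^x+\partial_tG^\lambda$. Since $G^x\in\mathcal G$, Gaussian integration by parts gives, at each $t$,
$$-\mathbb E_g\operatorname{div}_gG^x=\tau^{-2}\,\mathbb E_g\big[(-g)^\top G^x\big]\le w/\tau .$$
By (8), this part contributes at most $2\ell w/\tau$. Since $G^\lambda\le0$, we also have
$$\int_{t_0}^{t_1}\frac{-\partial_tG^\lambda}{t}\,dt\le\frac{|G^\lambda(g,t_1)|}{t_1}+\int_{t_0}^{t_1}\frac{|G^\lambda|}{t^2}\,dt .$$
Here $|G^\lambda|\le\bar c$. Because $B$ does not depend on $\lambda$, Step 1 and Lemma 4(iii) give $\limsup_{\delta\downarrow0}|G^\lambda(g,t)|\le4\ell t$. By the reverse Fatou lemma and (8), this part contributes at most $4\ell+8\ell^2\le12\ell^2$ in the upper limit.

The right-hand side of (10) thus has upper limit at most $(4H/\sigma)(2\ell w/\tau+12\ell^2)$. Total variation is lower semicontinuous under pointwise convergence, so Fatou's lemma completes the proof. □

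### 4.4 Proofs of the Main Results

*Proof of Theorem 1.* Condition on $g$ and $(\varepsilon_k)_{k\ne j}$, with $g$ as in Lemma 3. This fixes the path $y(\cdot)$ and the margin $m$.

For $\rho>\bar c$, the objective defining $\mathcal S(\rho)$ is strictly increasing in $\lambda$. By Lemma 3, $\mathcal S(\rho)$ is then a single point $(x,0)$, the same for all such $\rho$. Almost surely, its margin differs from $\varepsilon_j$. Lemmas 2 and 4(ii) therefore give
$$|\mathcal R_j|\le\#\{t\in[t_0,t_1]:m(y(t))=\varepsilon_j\}\le\#\{t\in[t_0,t_1]:\psi(g,t)=\Psi(\varepsilon_j)\}.$$
Banach's indicatrix theorem [5] states that the total variation of a continuous function $f$ on a compact interval equals $\int_{\mathbb R}\#f^{-1}(s)\,ds$. Since $\Psi(\varepsilon_j)$ is uniform on $[0,1]$, the conditional expectation of $|\mathcal R_j|$ is at most $\operatorname{var}\psi(g,\cdot)$. Proposition 2 gives (6).

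Now suppose $j$ is ineffective at $\rho$ and effective at $\rho'$. By Lemmas 2 and 4, there are $t,t'$ with $\rho(t)=\rho$, $\rho(t')=\rho'$, and
$$m(y(t))\ge\varepsilon_j>m(y(t')).$$
By continuity, $m(y(t''))=\varepsilon_j$ for some $t''$ between $t$ and $t'$. The radius $\rho(t'')$ lies in the closed interval between $\rho$ and $\rho'$, and it is critical. In particular, each of the disjoint intervals $[\rho_{2i-1},\rho_{2i}]$ in Definition 1 contains a critical radius. □

For the lower bound we need two well-separated sets on which a random linear function has nearly the same minimum.

**Lemma 5.** *There is an absolute constant $C$ such that, for every $D\ge1$, some nonempty finite sets $\mathcal C_0,\mathcal C_1\subset\mathbb R^D$ satisfy:*

*(i) $3/4\le\|a\|^2\le5/4$ on $\mathcal C_0\cup\mathcal C_1$, and $a^\top b\le1/4$ for $a\in\mathcal C_0$, $b\in\mathcal C_1$.*

*(ii) For $\xi\sim\mathcal N(0,I_D)$, we have $|\min_{\mathcal C_0}\xi^\top a-\min_{\mathcal C_1}\xi^\top a|\le C/\sqrt D$ with probability at least $1/2$.*

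*Proof.* For bounded $D$, two opposite unit vectors suffice. For large $D$, let each set consist of $J=\lceil e^{\alpha D}\rceil$ independent $\mathcal N(0,I_D/D)$ vectors. If $\alpha>0$ is a small absolute constant, Bernstein's inequality and a union bound show that (i) holds with probability at least $3/4$.

Given $\xi$, the two minima are independent copies of $\|\xi\|/\sqrt D$ times the minimum of $J$ standard normal variables. After centering and multiplication by $\sqrt{2\ln J}$, the latter minimum converges in distribution [10, Theorem 1.5.3]. Hence $\sqrt D$ times the difference in (ii) is bounded in probability, uniformly in $D$.

For large $C$, property (i) and the inequality in (ii) thus hold together with probability at least $1/2$ over the sets and $\xi$. Some realization of the sets has the required properties. □

*Proof of Theorem 2.* **Step 1: the instance.** Let $\Omega=\{0,1,\dots,r,j\}$ with $j=r+1$, so that $n=r+2\le3r$. Let $c$ be the path metric of the star with center $0$ and edge lengths $c_{0j}=1$ and $c_{0k}=2^k$ for $1\le k\le r$. Then $\ell_j\le\ln(1+3\cdot2^r)\le3r$.

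Take $\mathcal C_0,\mathcal C_1$ from Lemma 5 with $D=d-r-1\ge d/2$. Let $T$ be the largest multiple of 6 with
$$T^2\le\frac{\sqrt D}{25\,Cn\sigma\tau}.\tag{11}$$
For small $\kappa$, the right-hand side is at least 36, and $T$ is at least half its square root.

Write $x=(u,u_0,z)\in\mathbb R^r\times\mathbb R\times\mathbb R^D$. For integers $1\le k\le r$ and $T/3\le i\le2T/3$, let
$$u^{k,i}:=(1,\dots,1,\,i/T,\,0,\dots,0),$$
with $i/T$ in position $k$. Let $\mathcal X$ be the convex hull of the *generators*
$$\big(u^{k,i},\ \|u^{k,i}\|^2,\ 8\sigma a\big),\qquad a\in\mathcal C_{i\bmod2}.$$
With $\phi(z):=\max_{b\in\mathcal C_1}b^\top z-4\sigma$, the costs are
$$h_0=\frac1n\Big(\frac{u_0}2-\sum_{l=1}^ru_l\Big),\qquad h_k=h_0-2+u_k\quad(1\le k\le r),\qquad h_j=h_0-1+\sum_{l=1}^r2^{-l}u_l+\phi(z).$$
They are convex and 2-Lipschitz. On $\mathcal X$ we have $|\phi|\le14\sigma$, so every difference $h_l-h_0$, $l\in\Omega$, lies in $[-2.4,1.4]$. Thus (2) holds with $H=4$.

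Write $g=(g_u,g_0,g_z)$. By Markov's inequality and Lemma 5, with probability at least $1/2-2/9>1/4$ we have
$$|g_0|\le3\tau,\qquad\|g_u\|\le3\tau\sqrt r,\qquad\Big|\min_{\mathcal C_0}g_z^\top a-\min_{\mathcal C_1}g_z^\top a\Big|\le\frac{C\tau}{\sqrt D},\tag{12}$$
and both minima are uniquely attained. Fix such a $g$ and any $\varepsilon\in[0,\sigma]^n$. With $\mu:=1+2ng_0$ and small $\kappa$,
$$|\mu-1|\sqrt r+n\|g_u\|\le27\kappa\le1/20.\tag{13}$$

**Step 2: a radius for each pair $(k,i)$.** Let $\bar u$ be $u^{k,i}$ with its $k$th entry replaced by $\mu i/T+n(g_u)_k$. By (13), this entry lies in $(0,1)$. Set
$$\rho^{k,i}:=\frac1n\Big(1+\sum_{l=1}^r2^l\bar u_l\Big).$$
These radii increase in the lexicographic order of $(k,i)$.

For $1\le l\le r$, let $\gamma_l:=2-u_l+\varepsilon_0-\varepsilon_l$, which is positive on $\mathcal X$. Among the scenarios other than $j$, the center has the highest cost, and all paths between leaves pass through it. The objective defining $\mathcal S(\rho^{k,i})$ is therefore
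$$g^\top x+h_0(x)+\varepsilon_0+\frac1n\sum_{l=1}^r\Big(\bar u_l2^l\lambda-\min\{2^l\lambda,\gamma_l\}\Big).$$
We use the inequalities
$$\min\{2^l\lambda,\gamma_l\}\le\bar u_l2^l\lambda+(1-\bar u_l)\gamma_l.\tag{14}$$
They bound the objective from below by a constant plus the linear function
$$\mathcal L(x):=g^\top x+\frac1n\Big(\frac{u_0}2-\bar u^\top u\Big).$$

**Step 3: the minimizer.** At a generator $(u,\|u\|^2,8\sigma a)$, the function $\mathcal L$ equals a constant plus
$$\frac1n\Big[\frac\mu2\|u-u^{k,i}\|^2+\zeta^\top(u-u^{k,i})\Big]+8\sigma g_z^\top a,\qquad\zeta:=\mu u^{k,i}-\bar u+ng_u .$$
We have $\zeta_k=0$, and (13) gives $\|\zeta\|\le1/20$ and $\mu\ge19/20$.

If $u=u^{k,i'}$ with $i'\ne i$, the bracket is at least $\mu/(2T^2)$. If $u=u^{k',i'}$ with $k'\ne k$, then $\|u-u^{k,i}\|\ge1/3$, and the bracket is at least $13/360$. In both cases it is at least $1/(3T^2)$. By (11) and (12), switching between $\mathcal C_0$ and $\mathcal C_1$ lowers the best value of the last term by less than $1/(3nT^2)$. Hence $\mathcal L$ has a unique minimizer $x^\circ$ on $\mathcal X$, namely a generator with $u=u^{k,i}$ and $a\in\mathcal C_{i\bmod 2}$.

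At $x^\circ$, equality in (14) for $l=k$ holds only at $\lambda^\circ:=2^{-k}\gamma_k$. Equality then also holds for all other $l$, since
$$2^l\lambda^\circ\le\tfrac56+\tfrac\sigma2\le1-\sigma\le\gamma_l\quad(l<k),\qquad 2^l\lambda^\circ\ge\tfrac83-2\sigma\ge2+\sigma\ge\gamma_l\quad(l>k).$$
As $0<\lambda^\circ<\Lambda$, we conclude that $\mathcal S(\rho^{k,i})=\{(x^\circ,\lambda^\circ)\}$.

**Step 4: counting returns.** At $x^\circ$ we have $1-\sum_l2^{-l}u_l=2^{-k}(2-u_k)$. It follows that
$$m(x^\circ,\lambda^\circ)-\varepsilon_j=\big[(1-2^{-k})\varepsilon_0+2^{-k}\varepsilon_k-\varepsilon_j\big]-\phi(8\sigma a).$$
The bracket lies in $[-\sigma,\sigma]$. By Lemma 5(i), $\phi(8\sigma a)$ is at most $-2\sigma$ for even $i$ and at least $2\sigma$ for odd $i$. By Lemma 2, scenario $j$ is ineffective at $\rho^{k,i}$ for even $i$ and effective for odd $i$. For small $\kappa$, we obtain
$$N_j\ge\frac{rT}6\ge\frac r{12}\Big(\frac{\sqrt{d/2}}{75\,Cr\sigma\tau}\Big)^{1/2}\ge\kappa\,d^{1/4}\sqrt{\frac r{\sigma\tau}}.\qquad\square$$

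### 4.5 Discussion

The conditions in [19] are sufficient but can leave scenarios undetermined. In general, a union of ineffective scenarios can also be effective. After perturbation, both difficulties disappear at all but finitely many radii.

**Corollary 1.** *Under A1 and A2, the set $\mathcal R:=\bigcup_j\mathcal R_j$ is almost surely finite, and $\mathbb E|\mathcal R|$ is at most the sum of the bounds (6). For every radius $\rho\notin\mathcal R$ and every optimal pair, a set $\mathcal F\subseteq\Omega$ is ineffective if and only if $\mathcal F\subseteq\Omega_N(x^*,\lambda^*)$.*

*Proof.* The first claim follows from Theorem 1. Subsets of $\Omega_N(x^*,\lambda^*)$ are ineffective by [19, Theorem 2]. Conversely, each member of an ineffective set is ineffective. Since $\rho$ is not critical, it belongs to $\Omega_N(x^*,\lambda^*)$. □

When the parameters in (6) are held fixed, the expected number of radii at which the set of effective scenarios changes is thus $O(n)$. For the total variation distance, where $c_{ik}=1$ for $i\ne k$, all of this holds with $\ell_j=\ln3$.

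These statements concern the perturbed problem. They do not classify the scenarios of a given degenerate instance, because a small perturbation can change which scenarios are effective.

## 5 Results That Fail under Weaker Assumptions

We first show that both parts of the perturbation are needed.

**Example 1 (One perturbation is not enough).** Take $r=1$ and $d=4$ in the proof of Theorem 2, so that $n$, $L$, $H$, and $\ell_j$ are fixed.

The argument applies to every $\varepsilon\in[0,\sigma]^n$, including $\varepsilon=0$. Keep $\tau\le\kappa$ fixed and let the design parameter $\sigma$ tend to zero. Then $\mathbb EN_j$ is unbounded when only $g$ is random.

If instead $g=0$, let $\mathcal C_0$ and $\mathcal C_1$ be opposite unit vectors. The minima in (12) coincide, so (11) is unnecessary and $T$ can be any positive multiple of 6. Thus $N_j$ is unbounded for fixed $\sigma\le1/10$ when only $\varepsilon$ is random.

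The triangle inequality is needed as well. Without it, even a fixed decision permits on the order of $1/\sigma$ returns.

**Example 2 (Theorem 1 and Proposition 1(i) fail for the 2-Wasserstein distance).** Let $\mathcal X$ be a singleton, and let $\Omega=\{a,j,b,1,\dots,T\}$ carry the uniform distribution. The costs are the constants $h_a=1$, $h_j=0$, $h_b=-1$, and $h_i=-4$ for $1\le i\le T$. Put $\delta=1/(4T)$ and $s_i=1+(2i-1)\delta$. Define symmetric transportation costs by
$$c_{ij}=\tfrac52,\qquad c_{ib}=\tfrac52-s_i,\qquad c_{ia}=\tfrac52+s_i+\delta\qquad(1\le i\le T),$$
with all other costs between distinct scenarios equal to 1. All these costs lie in $[1,4]$, so $c$ is the square of a metric. Let $\sigma=\delta/4$ and $\varepsilon\in[0,\sigma]^n$.

For $s=1/\lambda\in[1,3/2]$, the destinations of a scenario $i$ maximize the score $s(h_k+\varepsilon_k)-c_{ik}$. For $1\le i\le T$ and $\varepsilon=0$, the scores of $b$ and $a$ exceed that of $j$ by $s_i-s$ and $s-s_i-\delta$, respectively. The scores of $1,\dots,T$ are lower than that of $j$ by at least $3/2$. The perturbation changes each difference by less than $\delta/2$. Consequently:

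- At $s=s_k-\delta/2$, scenario $j$ is not a destination. The scenarios $k,\dots,T$ strictly prefer $b$ to $j$, and all others strictly prefer $a$ to $j$.
- At $s=s_k+\delta/2$, scenario $j$ is the only destination of $k$.

For each of these $2T$ values of $s$, send every scenario to one of its destinations, and let $\rho$ be the cost of that plan. The plan and $\lambda=1/s$ are primal and dual optimal at this radius, and the radii are nondecreasing in $s$.

In the first case a worst-case distribution has $p_j=0$, so $j$ is ineffective. In the second, complementary slackness forces $p_j>0$ in every worst-case distribution, so $j$ is effective. Hence $N_j\ge T=1/(16\sigma)$. Here $H\le6$, $\ell_j\le\ln9$, and $w=0$, so (6) would give $O(\sigma^{-1/2})$.

## 6 Conclusion and Future Research

This paper examined how often an ineffective scenario of convex, finitely supported DRO-W can become effective again as the radius grows. With a metric transportation cost, this never happens at a fixed decision, but it can happen infinitely often when the decision is reoptimized. Under Assumptions A1 and A2, the expected number of returns is bounded by (6), whose order is optimal in the regime of Theorem 2. The same estimate shows that membership in $\Omega_N$ decides effectiveness in the perturbed problem at all but finitely many radii.

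Several questions remain open. We have not determined the best dependence on $\ell_j$ when $w/\tau$ is small, or whether a constant fraction of the scenarios can attain the lower bound in the same instance. It would also be useful to find the correct smoothed order for the 2-Wasserstein distance, and to obtain similar bounds for effective scenario paths in multistage problems [16].
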